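\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{theoremA*}{Theorem A}
\newtheorem*{theoremB*}{Theorem B}
\newtheorem*{theoremC*}{Theorem C}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\up}{\varphi^{\uparrow}}
\newcommand{\hp}{\hat{\varphi}}

\begin{document}

\begin{center}
{\LARGE Desingularization of Sweeping Processes without\\[4pt] Smoothness or Isolated Critical Values}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

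\noindent\textbf{Abstract.} In \cite{DT}, the existence of a desingularization for the coderivative of a map $S:\R\rightrightarrows\R^n$ was characterized by the lengths of the sweeping orbits and by the integrability of the talweg. That result assumes a smooth graph, bounded values, existence of orbits, an upper isolated critical value and a continuously moving boundary. We obtain a characterization for every map with closed graph. It rests on an identity: away from the critical points, the supremum of the lengths of piecewise limits of the catching-up algorithm equals the integral of the Fr\'echet talweg. If the values or the graph are Clarke regular, or the graph is stratifiable, these limits can be replaced by the usual orbits. For smooth, and more generally semi-subsmooth, graphs we prove a Sard-type property, which shows that the original talweg characterizes length control whatever the set of critical values. Finally, we construct a closed subset of $\R^4$, translated at constant velocity, whose sweeping process has no orbit from a given point. This answers a question of Bivas and Ribarska.

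\tableofcontents

\section{Introduction}

Let $f$ be a $\mathcal C^1$ function definable in an o-minimal structure. Kurdyka \cite{K} proved that, on a bounded set and slightly above any given level, the values of $f$ can be rescaled so that the gradient has norm at least one. This K\L-inequality bounds the lengths of the gradient curves, even if they are allowed to jump inside the level sets. Bolte, Daniilidis, Ley and Mazet \cite{BDLM} proved a converse for semiconvex functions, near an upper isolated critical value and under a compactness assumption.

Daniilidis and Drusvyatskiy \cite{DD} carried Kurdyka's theorem over to definable maps $S:\R\rightrightarrows\R^n$. The gradient is then replaced by the coderivative $D^*S$, and the gradient flow by Moreau's sweeping process
\begin{equation}\label{sp}
-\dot\gamma(t)\in N_{S(t)}(\gamma(t)).
\end{equation}
The corresponding converse is due to Daniilidis and Tapia-Garc\'ia. It involves the oriented modulus $\|D^*S(t,x)|^+$ and its supremum $\up(t)$ over $x\in S(t)$, called the oriented talweg (see Section~\ref{s:2}).

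\begin{theorem}[{\cite[Theorems A and B]{DT}}]\label{t:DT}
Let $S$ have bounded values, and let its graph $\cS$ be a closed connected $\mathcal C^1$ submanifold, either of dimension at most $n$ or of full dimension with $\mathcal C^1$ boundary. Let $a\in\mathrm{dom}\,S$, $a<\sup\mathrm{dom}\,S$, and assume:
\begin{enumerate}
\item[(A1)] an orbit starts from every $(t,x)\in\cS$ with $\|D^*S(t,x)|^+<\infty$;
\item[(A2)] $\up$ is finite on some interval $(a,a+\delta)$;
\item[(A3)] $t\mapsto\partial\cS\cap(\{t\}\times\R^n)$ is Hausdorff continuous on some interval $(a,a+\delta)$.
\end{enumerate}
Then the following properties, each required for some $b>a$, are equivalent:
\begin{enumerate}
\item[a)] $\|D^*(S\circ\Psi)(r,x)|^+\le1$ for $r\in(0,\rho)$ and $x\in S(\Psi(r))$, for some increasing homeomorphism $\Psi:[0,\rho]\to[a,b]$ which is a $\mathcal C^1$ diffeomorphism of the open intervals;
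\item[b)] the lengths of the orbits over subintervals of $[a,b]$ are bounded by the increments of a continuous increasing function;
\item[c)] the piecewise absolutely continuous orbits on $[a,b]$ have uniformly bounded length;
\item[d)] $\up$ is integrable on $(a,b)$.
\end{enumerate}
They are also equivalent to the analogues e), f) of b), c) for catching-up sequences.
\end{theorem}

To our knowledge, this is the most general characterization available for sweeping processes. Its proof follows, for a short time, an orbit issued from a point where the modulus is maximal, and it needs the modulus and the talweg to be continuous. We use instead the functions $t\mapsto d(z,S(t))$ and a covering argument, for which measurability is enough. Our contributions are as follows.

\begin{itemize}
\item We characterize desingularization at the noncritical points of an arbitrary closed graph, compute the optimal length bound and describe all desingularizing functions (Theorem~A). Theorem~B gives the discrete counterpart. In this generality the talweg is defined by Fr\'echet normals, $\Psi$ need not be smooth, and orbits are replaced by limits of the catching-up algorithm. Section~\ref{ss:ex} shows that the original statement is false for general closed graphs.

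\item We prove the same result for the solutions of \eqref{sp} when the values are Clarke regular or the graph satisfies a chain rule. In particular, Theorem~\ref{t:DT} holds for Clarke regular graphs, without (A1) and (A3) (Remark~\ref{r:DT}).

\item For a class of graphs containing the smooth ones, we show that b), c) and d) of Theorem~\ref{t:DT} are equivalent with none of (A1), (A2), (A3) and no boundedness (Theorem~C). Sard's theorem is not available here, since the critical values can fill an interval \cite{W}. We replace it by Proposition~\ref{p:sard}.

\item We show that (A1) can fail for a fixed closed set translated at constant velocity (Proposition~\ref{p:no}). For Lipschitz maps, existence of orbits is known for the Clarke normal cone \cite{B,CG}, and for the limiting cone in the definable case \cite{GR,BR}. The case of a translated closed set with the limiting cone was left open in \cite[Section~1]{BR}.
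\end{itemize}

\noindent Section~\ref{s:2} contains the definitions. The results are stated and discussed in Section~\ref{s:3} and proved in Section~\ref{s:4}.

\section{Notation and Preliminaries}\label{s:2}

We write $B(x,R)$ for the open ball, $d(x,C)$ for the distance to $C$ (infinite if $C=\emptyset$) and $\Proj_C(x)$ for the set of nearest points. Let $C$ be locally closed and $x\in C$. The Fr\'echet normal cone $\hat N_C(x)$ consists of the vectors $v$ with $\langle v,y-x\rangle\le o(\|y-x\|)$ for $y\in C$. The limiting cone $N_C(x)$ consists of the limits of Fr\'echet normals at points tending to $x$. The set $C$ is (Clarke) \emph{regular} if these cones coincide at all of its points; they are then convex. If $x\in\Proj_C(z)$, the nonnegative multiples of $z-x$ are called proximal normals, and belong to $\hat N_C(x)$. We use the following facts.

\begin{enumerate}
\item[(F1)] If $x$ is a local minimizer on $C$ of a locally Lipschitz function $g$, then $0\in\partial g(x)+N_C(x)$, where $\partial$ is the limiting subdifferential \cite[8.15]{RW}.
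\item[(F2)] If $N_C(x)\cap-N_D(x)=\{0\}$, then $N_{C\cap D}(x)\subset N_C(x)+N_D(x)$. If moreover $C$ and $D$ are regular at $x$, then so is $C\cap D$, and equality holds \cite[6.42]{RW}.
\item[(F3)] Every element of $N_C(x)$ is a limit of proximal normals at points tending to $x$ \cite[6.18]{RW}.
\item[(F4)] If $S$ is closed-valued and measurable (for instance, if its graph is closed), then so is $t\mapsto\mathrm{gph}\,N_{S(t)}$ \cite[14.26]{RW}.
\end{enumerate}

Throughout, $S:\R\rightrightarrows\R^n$ is a map with closed graph $\cS$.

\subsection{Sweeping process dynamics}

The length $\ell(\gamma)$ of a continuous curve is its total variation. A \emph{catching-up sequence} is a finite sequence $(t_i,x_i)\in\cS$ with $t_i<t_{i+1}$ and $x_{i+1}\in\Proj_{S(t_{i+1})}(x_i)$. Its length is $\sum_i\|x_{i+1}-x_i\|$.

\begin{definition}[orbits and weak orbits]
Let $I$ be a nontrivial compact interval and $\gamma:I\to\R^n$ a continuous curve whose lifting $\zeta(t):=(t,\gamma(t))$ lies in $\cS$.

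(i). We call $\gamma$ an \emph{orbit} if it is absolutely continuous and satisfies \eqref{sp} almost everywhere.

(ii). We call $\gamma$ a \emph{weak orbit} if there are catching-up sequences $(t_i^k,x_i^k)_i$, $k\ge1$, whose times form partitions of $I$ with mesh tending to $0$, such that $\max_i\|x_i^k-\gamma(t_i^k)\|\to0$.

(iii). We say that $\gamma$ \emph{lies in} $\Omega\subset\cS$ if $\zeta(I)\subset\Omega$.
\end{definition}

Weak orbits are modelled on the construction of Moreau \cite{M}. A \emph{piecewise} orbit is an at most countable family of orbits whose time intervals have disjoint interiors. Its length is the sum of the lengths of its members. Piecewise weak orbits and piecewise catching-up sequences are defined in the same way.

\subsection{Oriented moduli and talweg functions}

The coderivative is given by $D^*S(t,x)(u)=\{\alpha:(\alpha,-u)\in N_{\cS}(t,x)\}$. The oriented modulus of \cite{DT} and its Fr\'echet version are
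\begin{align*}
m(t,x)=\|D^*S(t,x)|^+&:=\sup\{\alpha:\ (\alpha,u)\in N_{\cS}(t,x),\ \|u\|\le1\},\\
\hat m(t,x)&:=\sup\{\alpha:\ (\alpha,u)\in\hat N_{\cS}(t,x),\ \|u\|\le1\}.
\end{align*}
Thus $0\le\hat m\le m\le\infty$. We call $(t,x)\in\cS$ a \emph{critical point}, and $t$ a \emph{critical value}, if $m(t,x)=\infty$, or equivalently if $(1,0)\in N_{\cS}(t,x)$.

Since $N_{\cS}$ is cone-valued with closed graph, $m$ is upper semicontinuous on $\cS$. Hence the noncritical points form a relatively open set. For $\kappa\in[0,\infty)$, the bound $\hat m\le\kappa$ means that $\alpha\le\kappa\|u\|$ for all Fr\'echet normals $(\alpha,u)$, and this inequality passes to the limit. Therefore, for $Q$ relatively open in $\cS$,
\begin{equation}\label{lim}
\hat m\le\kappa\ \text{ on }Q\quad\Longrightarrow\quad m\le\kappa\ \text{ on }Q.
\end{equation}

\begin{definition}[talweg functions]
The \emph{oriented talweg}, and the \emph{Fr\'echet talweg} on a relatively open set $Q\subset\cS$, are
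\[
\up(t):=\sup_{x\in S(t)}m(t,x),\qquad\hp_Q(t):=\sup_{x:\,(t,x)\in Q}\hat m(t,x),\qquad\text{where }\sup\emptyset:=0.
\]
\end{definition}

The graphs of $N_{\cS}$ and $\hat N_{\cS}$ are Borel sets. The sets $[\up>c]$ and $[\hp_Q>c]$, $c\ge0$, are thus projections of Borel sets, so both functions are Lebesgue measurable.

\section{Characterization of desingularization for closed graphs}\label{s:3}

\subsection{Assumptions, setting}

We fix real numbers $a<b$ and set $\cS_{a,b}:=\cS\cap((a,b)\times\R^n)$. We denote by $\cR$ the set of noncritical points of $\cS_{a,b}$, and by $\Omega$ any relatively open subset of $\cR$. The main case is $\Omega=\cR$. The choice $\Omega=\cR\cap(\R\times\mathcal U)$, with $\mathcal U$ open, gives statements localized as in \cite{K,DD}.

\begin{definition}[semi-subsmooth set, \emph{cf.} \cite{ADT}]
A locally closed set $\Sigma$ is \emph{semi-subsmooth} if it is regular and, for every $p\in\Sigma$ and $\delta>0$, there is $R>0$ such that
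\[
\langle v,p-z\rangle\le\delta\|v\|\,\|p-z\|\qquad\text{for all }z\in\Sigma\cap B(p,R),\ v\in N_\Sigma(z).
\]
\end{definition}

Prox-regular sets have this property. So do the sets which are locally images of closed convex sets under $\mathcal C^1$ diffeomorphisms, by a first order expansion at $z$. This includes $\mathcal C^1$ submanifolds, with or without boundary or corners, and hence the graphs of Theorem~\ref{t:DT}.

The following conditions are assumed only where they are mentioned.

\begin{enumerate}
\item[(H1)] \emph{Regular values:} $S(t)$ is regular for almost every $t\in(a,b)$.
\item[(H2)] \emph{Chain rule:} for every absolutely continuous $\gamma$ with lifting $\zeta$ in $\cS_{a,b}$, the cone $N_{\cS}(\zeta(t))$ is orthogonal to $(1,\dot\gamma(t))$ for almost every $t$.
\item[(H3)] \emph{Semi-subsmooth graph:} $\cS_{a,b}$ is semi-subsmooth.
\end{enumerate}

Condition (H1) covers all convex-valued maps and requires no uniformity in $t$. Condition (H2) holds if $\cS_{a,b}$ is regular, because both vectors $\pm(1,\dot\gamma(t))$ are tangent to $\cS$. In particular, (H3) implies (H2). It also holds if $\cS$ has a Whitney (a)-regular $\mathcal C^1$ stratification, and so for definable maps; see the Claim in the proof of \cite[Theorem~4.1]{DD}.

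\subsection{Theorem A (continuous dynamics)}

\begin{theoremA*}
Let $S$ have closed graph and let $\Omega\subset\cR$ be relatively open. For all $a\le t_1<t_2\le b$,
\begin{equation}\label{formula}
\sup\big\{\ell(\gamma):\ \gamma\text{ piecewise weak orbit in }\Omega\text{ with times in }(t_1,t_2)\big\}=\int_{t_1}^{t_2}\hp_\Omega(t)\,dt.
\end{equation}
Moreover, the statements below are equivalent.
\begin{enumerate}
\item[a)] \textbf{(Desingularization)} There is an increasing homeomorphism $\Psi:[0,\rho]\to[a,b]$ with
\begin{equation}\label{des}
\|D^*(S\circ\Psi)(r,x)|^+\le1\qquad\text{whenever }(\Psi(r),x)\in\Omega.
\end{equation}
\item[b)] \textbf{(Length control)} There is a continuous increasing $\sigma:[a,b]\to\R$, with $\sigma(a)=0$, such that $\ell(\gamma)\le\sigma(t_2)-\sigma(t_1)$ for every weak orbit $\gamma:[t_1,t_2]\to\R^n$ in $\Omega$.
\item[c)] \textbf{(Length bound)} The piecewise weak orbits in $\Omega$ have uniformly bounded length.
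\item[c$'$)] \textbf{(Finite length)} Each piecewise weak orbit in $\Omega$ has finite length.
\item[d)] \textbf{(Integrability)} $\int_a^b\hp_\Omega<\infty$.
\end{enumerate}
An increasing homeomorphism $\Psi:[0,\rho]\to[a,b]$ satisfies \eqref{des} if and only if
\begin{equation}\label{all}
\Psi^{-1}(t_2)-\Psi^{-1}(t_1)\ge\int_{t_1}^{t_2}\hp_\Omega\qquad\text{for all }a\le t_1<t_2\le b.
\end{equation}
In a) one can take $\Psi$ Lipschitz with absolutely continuous inverse.

If (H1) or (H2) holds, then an orbit starts from every point of $\cR$, and all of the above remains true with orbits in place of weak orbits.
\end{theoremA*}

\subsection{Theorem B (discrete dynamics)}

\begin{theoremB*}
Let $S$ have closed graph and $(a,b)\subset\mathrm{dom}\,S$. Consider the statements:
\begin{enumerate}
\item[a$^*$)] \textbf{(Desingularization at all points)} Statement a) holds with $\cS_{a,b}$ in place of $\Omega$.
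\item[e)] \textbf{(Discrete length control)} There is $\sigma$ as in b) such that every catching-up sequence with times $a<t_0<\dots<t_k<b$ has length at most $\sigma(t_k)-\sigma(t_0)$.
\item[f)] \textbf{(Discrete length bound)} The piecewise catching-up sequences with times in $(a,b)$ have uniformly bounded length.
\end{enumerate}
Then a$^*$) and e) are equivalent. If $(a,b)$ contains no critical value, they are also equivalent to f) and to the statements of Theorem~A for $\Omega=\cR=\cS_{a,b}$, and the least bound in f) is $\int_a^b\hp_{\cR}$.
\end{theoremB*}

The equivalence of a$^*$) and e) is essentially a one-sided form of the Mordukhovich criterion; compare \cite{P}, \cite[Proposition~23]{DT} and, for sublevel sets, \cite[Section~2]{BDLM}. The main point of Theorem~B is the link with the Fr\'echet talweg. The talweg $\up$ decides instead whether $\Psi$ can be taken smooth.

\begin{corollary}[smooth desingularization]\label{c:smooth}
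Let $S$ have closed graph and bounded values. Then a$^*$) holds with $\Psi$ a $\mathcal C^1$ diffeomorphism of $(0,\rho)$ onto $(a,b)$ if and only if $\up$ is finite and integrable on $(a,b)$. In that case $\Psi$ can be taken of class $\mathcal C^\infty$ on $(0,\rho)$.
\end{corollary}

\begin{remark}[recovering Theorem~\ref{t:DT}]\label{r:DT}
Let $S$ have a closed regular graph and bounded values, and let $[a,b]\subset\mathrm{dom}\,S$ with $\up$ finite on $(a,b)$. Then (H2) holds, $\cR=\cS_{a,b}$ and $\hp_{\cR}=\up$ on $(a,b)$. Hence Theorems~A and~B and Corollary~\ref{c:smooth} give all the equivalences of Theorem~\ref{t:DT}, without smoothness, (A1) or (A3).

In \cite{DT} the pieces of a piecewise orbit or sequence leave no gaps in time. This does not change the supremum of the lengths, because the gaps of a finite family can be filled. For sequences, insert two-term catching-up sequences. For orbits, note that an orbit starts at every time of $(a,b)$, so that countably many of them can be concatenated across each gap \cite[Proposition~20]{DT}.
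\end{remark}

\subsection{Theorem C (arbitrary critical values)}

The talweg in Theorem~A ignores the critical points. Under (H3), nothing is lost by doing so.

\begin{theoremC*}
Let $S$ have closed graph and satisfy (H3). Then $\up=\hp_{\cR}$ almost everywhere on $(a,b)$, and
\[
\sup\big\{\ell(\gamma):\ \gamma\text{ piecewise orbit with times in }[a,b]\big\}=\int_a^b\up(t)\,dt.
\]
Integrability of $\up$ on $(a,b)$ is equivalent to a) for $\Omega=\cR$. It is also equivalent to each of b), c), c$'$) stated for all orbits with times in $[a,b]$, whether or not they meet critical points. When these properties hold, the critical values in $(a,b)$ form a null set.
\end{theoremC*}

\begin{remark}[Whitney's function]
For $f\in\mathcal C^1(\R^n)$, the map $S(t)=[f\le-t]$ satisfies (H3), and its critical points are the pairs $(-f(x),x)$ with $\nabla f(x)=0$. If the critical values have positive measure in $(a,b)$, as in \cite{W}, then Theorems~A and~C produce a piecewise orbit of infinite length that avoids all critical points.
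\end{remark}

\subsection{Limits of the characterization}\label{ss:ex}

\begin{example}[critical points cannot be included in a)]
Let $\cS=\{(t,x):t=x^3-3x\}$ and $(a,b)=(-3,3)$. The talweg $\up$ is integrable, its only singularities being of order $|t\pm2|^{-1/2}$. However, time has a local maximum on $\cS$ at $(2,-1)$, so this point remains critical after every change of time. Thus a)--d) hold, while a$^*$) and e) fail.
\end{example}

\begin{example}[$\up$ can be too large]
Choose an open dense set $O\subset(0,1)$ with $\int_Odt/t<\infty$. Set $g(t)=\int_{O\cap(-\infty,t)}ds/s$ and $S(t)=\{g(t)\}$. The function $g$ is absolutely continuous, and locally Lipschitz on $(0,1)$. Hence (A1)--(A3) hold for $a=0$, and b) holds with $\sigma=g$. On the other hand $\up(t)=1/t$ on $O$, so $\up(t)\ge1/t$ on $(0,1)$ by upper semicontinuity. Thus a) and d) of Theorem~\ref{t:DT} fail. In accordance with Theorem~A, the function $\hp_{\cR}$, which equals $g'$ almost everywhere, is integrable.
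\end{example}

Without (H1) or (H2), the inclusion \eqref{sp} can have too many solutions or too few.

\begin{example}[too many orbits]
Let $S(t)=C$ for all $t$, where
\[
C=([0,1]\times\{0\})\cup\{(j/k,1/k):\ k\ge1,\ 0\le j\le k\}.
\]
Then $\up=0$. Isolated points accumulate at each point of the segment, so $N_C=\R^2$ there. Every absolutely continuous curve in the segment is therefore an orbit.
\end{example}

\begin{proposition}[no orbit]\label{p:no}
There is a Lipschitz function $F:\R^3\to\R$ with $F(0)=0$ such that the map $S(t)=\mathrm{epi}\,F+te_4$, where $e_4=(0,0,0,1)$, has no orbit $\gamma:[0,T]\to\R^4$ with $\gamma(0)=0$, for any $T>0$.
\end{proposition}

This map satisfies $m\le1$, by Lemma~\ref{l:low} below and \eqref{lim}. Put $C=\mathrm{epi}\,F$ and $x(t)=\gamma(t)-te_4$. The proposition says that $\dot x\in-N_C(x)-e_4$, $x(0)=0$, has no solution in $C$. This answers in the negative the question of \cite{BR} on the limiting sweeping process with a constant perturbation.

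\section{Proofs}\label{s:4}

\subsection{Auxiliary results}

The first two lemmas compare Fr\'echet normals to the graph with distances to the values.

\begin{lemma}[lower estimate of the distance]\label{l:low}
For every $(t,x)\in\cS$,
\[
\hat m(t,x)\le\liminf_{h\searrow0}\frac{d(x,S(t+h))}{h}.
\]
\end{lemma}

\begin{proof}
Assume that the lower limit $\kappa$ is finite. Take $h_k\searrow0$ and $y_k\in S(t+h_k)$ with $\|y_k-x\|/h_k\to\kappa$. If $(\alpha,u)\in\hat N_{\cS}(t,x)$ and $\|u\|\le1$, then $\alpha h_k+\langle u,y_k-x\rangle\le o(h_k)$. Hence $\alpha\le\kappa$.
\end{proof}

Part (i) of the next lemma adapts the classical subgradient test for monotonicity \cite{CSW}.

\begin{lemma}[upper estimate of the distance]\label{l:up}
Let $J$ be an open interval, $z\in\R^n$ and $R,L>0$. Assume that $m\le L$ on $Q:=\cS\cap(J\times B(z,R))$, and set $G_z(t):=\min\{R,d(z,S(t))\}$.
\begin{enumerate}
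\item[(i)] The function $G_z(t)-Lt$ is nonincreasing on $J$.
\item[(ii)] If $G_z$ is differentiable at $t\in J$, $0<G_z(t)<R$ and $x\in\Proj_{S(t)}(z)$, then
\[
\Big(G_z'(t),\frac{z-x}{\|z-x\|}\Big)\in\hat N_{\cS}(t,x).
\]
\item[(iii)] $G_z(t)-G_z(s)\le\int_s^tG_z'\le\int_s^t\hp_Q$ for all $s<t$ in $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i). The function $G=G_z$ is lower semicontinuous, since $\cS$ is closed. Suppose that $G(t_2)-G(t_1)>L(t_2-t_1)$ for some $t_1<t_2$ in $J$. Pick $t_0<t_1$ in $J$ and a $\mathcal C^1$ function $\psi$ with
\[
\psi'>L,\qquad\psi(t_2)-\psi(t_1)<G(t_2)-G(t_1),\qquad\psi(t_1)-\psi(t_0)>R.
\]
Then $G-\psi$ is smaller at $t_1$ than at $t_0$ and $t_2$, so it attains its minimum over $[t_0,t_2]$ at an interior point $\tau$. As $\psi$ is strictly increasing, $G(\tau)<G(t_2)\le R$. Let $x\in\Proj_{S(\tau)}(z)$. The point $(\tau,x)$ lies in $Q$ and is a local minimizer on $\cS$ of $(s,y)\mapsto\|y-z\|-\psi(s)$. By (F1), $(\psi'(\tau),u)\in N_{\cS}(\tau,x)$ for some $u$ with $\|u\|\le1$. This contradicts $m\le L$.

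(ii). Put $u=(z-x)/\|z-x\|$. For $(s,y)\in\cS$ near $(t,x)$,
\[
G(t)+G'(t)(s-t)+o(|s-t|)=G(s)\le\|z-y\|=G(t)-\langle u,y-x\rangle+o(\|y-x\|).
\]
This is the required inequality.

(iii). By (i), $G$ is differentiable almost everywhere and the first inequality holds. If $G'(t)$ exists and $G(t)\in\{0,R\}$, then $G'(t)=0$. At the other points of differentiability, $G'(t)\le\hp_Q(t)$ by (ii).
\end{proof}

Let $(t_0,x_0)\in\Omega$. By upper semicontinuity of $m$, there are $R,L>0$ and an open interval $J\subset(a,b)$ containing $t_0$ such that
\[
Q:=\cS\cap(J\times B(x_0,2R))\subset\Omega,\qquad m\le L\text{ on }Q,\qquad L|J|<R.
\]
We call these data a \emph{box} at $(t_0,x_0)$. Lemma~\ref{l:up} applies to each $z\in B(x_0,R)$, and $\hp_Q\le\min\{L,\hp_\Omega\}$. If moreover $z\in S(s)$, then $G_z(s)=0$ and $G_z(t)\le L|J|<R$ for later times $t\in J$. Therefore
\begin{equation}\label{box}
d(z,S(t))\le\int_s^t\hp_Q\le L(t-s)\qquad\text{for }s<t\text{ in }J,\quad z\in S(s)\cap B(x_0,R).
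\end{equation}

\begin{proposition}[speed]\label{p:speed}
Every weak orbit $\gamma$ in $\Omega$ is Lipschitz and satisfies $\|\dot\gamma\|\le\hp_\Omega$ almost everywhere. Under (H1) or (H2), this inequality also holds for every orbit in $\Omega$.
\end{proposition}

\begin{proof}
The assertion is local. We may thus fix a box and assume that $\gamma$ is defined on a subinterval of $J$, with values in $B(x_0,R/2)$.

\smallskip\noindent\emph{Weak orbits.} For large $k$, the approximating sequences lie in $B(x_0,R)$. Summing \eqref{box} over their steps between $s$ and $t$ and passing to the limit gives $\|\gamma(t)-\gamma(s)\|\le\int_s^t\hp_Q$.

\smallskip\noindent\emph{Orbits under (H1).} Almost every $t$ is a Lebesgue point of $\hp_Q$ at which $v=\dot\gamma(t)$ exists and $-v\in\hat N_{S(t)}(\gamma(t))$. For small $h>0$ take $y_h\in\Proj_{S(t)}(\gamma(t-h))$. By \eqref{box}, $\|y_h-\gamma(t-h)\|\le h\hp_Q(t)+o(h)$. In particular $y_h-\gamma(t)=O(h)$, and
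\begin{align*}
o(h)\ge\langle-v,y_h-\gamma(t)\rangle&=\langle v,\gamma(t)-\gamma(t-h)\rangle-\langle v,y_h-\gamma(t-h)\rangle\\
&\ge h\|v\|^2-h\|v\|\hp_Q(t)+o(h).
\end{align*}
Hence $\|v\|\le\hp_Q(t)$.

\smallskip\noindent\emph{Orbits under (H2).} We use orthogonality as in \cite[Theorem~4.1]{DD}, but we need Fr\'echet normals at the same time $t$. Let $Z$ be a countable dense subset of $B(x_0,R)$. For almost every $t$, all the functions $G_z$, $z\in Z$, are differentiable at $t$, and both \eqref{sp} and the orthogonality in (H2) hold. Fix such a $t$ with $v=\dot\gamma(t)\ne0$, and put $u=-v/\|v\|$.

By (F3), $u$ is a limit of unit proximal normals $w_k$ to $S(t)$ at points $y_k\to\gamma(t)$. For small $\varepsilon_k>0$, the point $y_k$ is the only projection of $y_k+\varepsilon_kw_k$ on $S(t)$, so nearby points have all their projections near $y_k$. We can therefore choose $z_k\in Z\setminus S(t)$ and $x_k\in\Proj_{S(t)}(z_k)$ with
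\[
z_k\to\gamma(t),\qquad x_k\to\gamma(t),\qquad u_k:=\frac{z_k-x_k}{\|z_k-x_k\|}\to u.
\]
Put $\alpha_k=G_{z_k}'(t)$. For large $k$, Lemma~\ref{l:up}(ii) gives $(\alpha_k,u_k)\in\hat N_{\cS}(t,x_k)$, so $\alpha_k\le\hp_Q(t)$. After normalization, every cluster point of $(\alpha_k,u_k)$ belongs to $N_{\cS}(\zeta(t))$ and is thus orthogonal to $(1,v)$. This means that $\alpha_k+\langle u_k,v\rangle=o(1+|\alpha_k|)$. Consequently $\alpha_k\to\|v\|$, and $\|v\|\le\hp_Q(t)$.
\end{proof}

The next proof combines familiar devices. Under (H1) we use the convexity argument which is standard for sweeping processes (\emph{cf.} \cite{B,CG}), together with Doob's trick of shifting the grid. Under (H2) we use De Giorgi's variational interpolation and the chain rule, as in the theory of gradient flows \cite{RS}.

\begin{proposition}[existence]\label{p:ex}
Let $(t_0,x_0)\in\Omega$. For all small $h>0$ there is a weak orbit $\gamma:[t_0,t_0+h]\to\R^n$ in $\Omega$ with $\gamma(t_0)=x_0$. Under (H1) or (H2), it can be chosen to be an orbit as well.
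\end{proposition}

\begin{proof}
Take a box at $(t_0,x_0)$ and let $I=[t_0,t_0+h]\subset J$. Consider partitions $(t_i^k)_i$ of $I$ with mesh tending to $0$. By \eqref{box} and induction, there are catching-up sequences $(t_i^k,x_i^k)_i$ starting at $(t_0,x_0)$ with
\[
\|x_{i+1}^k-x_i^k\|\le L(t_{i+1}^k-t_i^k),\qquad\|x_i^k-x_0\|\le Lh<R.
\]
Their affine interpolants $\gamma_k$ are $L$-Lipschitz. A subsequence, which we do not relabel, converges uniformly to a weak orbit $\gamma$ in $Q$.

\smallskip\noindent\emph{Case (H1).} We choose the partitions in a particular way. Let $(\omega_j)_{j\ge1}$ be dense in $\R^{2n}$, and set
\[
H(t,\omega)=\min\{1,d(\omega,\mathrm{gph}\,N_{S(t)})\},\qquad\Delta(s,t)=\sum_j2^{-j}|H(s,\omega_j)-H(t,\omega_j)|.
\]
By (F4), $H$ is measurable in $t$. For $\xi\in[0,1/k)$, let $\theta_{k,\xi}(t)$ be the first point of $\xi+k^{-1}\mathbb Z$ that is not smaller than $t$. By Fubini's theorem and the continuity of translations in $L^1_{\mathrm{loc}}$,
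\[
k\int_0^{1/k}\!\!\int_I\Delta(\theta_{k,\xi}(t),t)\,dt\,d\xi=k\int_0^{1/k}\!\!\int_I\Delta(t+s,t)\,dt\,ds\longrightarrow0.
\]
So there are shifts $\xi_k$ such that, along a subsequence, $\theta_k:=\theta_{k,\xi_k}$ satisfies $\Delta(\theta_k(t),t)\to0$ for almost every $t\in I$. Since $H$ is $1$-Lipschitz in $\omega$, for these $t$ we have $H(\theta_k(t),\omega)\to H(t,\omega)$ for all $\omega$. We partition $I$ by these grids.

For almost every $t$ and all large $k$, the vector $-\dot\gamma_k(t)$ is a proximal normal to $S(\theta_k(t))$ at $\gamma_k(\theta_k(t))$. If $v$ is a cluster point of the bounded sequence $\dot\gamma_k(t)$, it follows that $H(t,(\gamma(t),-v))=0$. Hence
\[
d\big(-\dot\gamma_k(t),N_{S(t)}(\gamma(t))\big)\to0\qquad\text{for almost every }t\in I.
\]
Now $\dot\gamma_k\to\dot\gamma$ weakly in $L^2$. By Mazur's lemma, suitable convex combinations of the tails of $(\dot\gamma_k)$ converge to $\dot\gamma$ almost everywhere. The cone above is closed and convex for almost every $t$, so \eqref{sp} follows.

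\smallskip\noindent\emph{Case (H2).} Here any partitions will do. For almost every $t\in(t_i^k,t_{i+1}^k)$ put $\alpha_k(t)=\max\{0,G_{x_i^k}'(t)\}$, and let $\alpha=\limsup_k\alpha_k$. By Lemma~\ref{l:up},
\[
0\le\alpha_k\le L,\qquad\|x_{i+1}^k-x_i^k\|\le\int_{t_i^k}^{t_{i+1}^k}\alpha_k.
\]
Summing and applying Fatou's lemma to $L-\alpha_k$ gives $\|\gamma(t)-\gamma(s)\|\le\int_s^t\alpha$ for $s<t$. Thus $\|\dot\gamma\|\le\alpha$ almost everywhere.

Fix $t$ at which all $\alpha_k(t)$ are defined, $0<\|\dot\gamma(t)\|\le\alpha(t)$, and the orthogonality in (H2) holds. Pass to a subsequence with $0<\alpha_k(t)\to\alpha(t)$. Let $z_k=x_i^k$, where $t\in(t_i^k,t_{i+1}^k)$. Since $G_{z_k}'(t)>0$, we have $0<G_{z_k}(t)<R$. Choose $y_k\in\Proj_{S(t)}(z_k)$ and set $u_k=(z_k-y_k)/\|z_k-y_k\|$. Then $y_k\to\gamma(t)$ by \eqref{box}, and we may assume that $u_k\to u$. Each $u_k$ is a proximal normal to $S(t)$ at $y_k$, and $(\alpha_k(t),u_k)\in\hat N_{\cS}(t,y_k)$ by Lemma~\ref{l:up}(ii). In the limit,
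\[
\|u\|=1,\qquad u\in N_{S(t)}(\gamma(t)),\qquad(\alpha(t),u)\in N_{\cS}(\zeta(t)).
\]
Orthogonality yields $\langle u,-\dot\gamma(t)\rangle=\alpha(t)\ge\|\dot\gamma(t)\|$. Therefore $-\dot\gamma(t)=\|\dot\gamma(t)\|u$, and \eqref{sp} holds at $t$. It holds trivially where $\dot\gamma(t)=0$.
\end{proof}

\subsection{Proof of Theorem A}

Steps 1 and 2 apply to weak orbits and also, under (H1) or (H2), to orbits. The existence statement is Proposition~\ref{p:ex}.

\medskip\noindent\emph{Step 1: formula \eqref{formula}.} Proposition~\ref{p:speed} gives the inequality $\le$. For the converse, fix $K>0$ and $\varepsilon\in(0,1)$, and put $\psi=\min\{K,\hp_\Omega\}$. Let $A$ be the set of Lebesgue points $t\in(t_1,t_2)$ of $\psi$ with $\psi(t)>0$. For $t\in A$ choose $x_t$ with $(t,x_t)\in\Omega$ and $\hat m(t,x_t)>(1-\varepsilon)\psi(t)$. By Lemma~\ref{l:low}, for all small $h>0$,
\begin{equation}\label{vit}
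d(x_t,S(t+h))\ge(1-\varepsilon)\int_t^{t+h}\psi.
\end{equation}
For all small $h$, Proposition~\ref{p:ex} also provides a (weak) orbit in $\Omega$ on $[t,t+h]\subset(t_1,t_2)$ starting at $x_t$. It ends in $S(t+h)$, so its length is at least $d(x_t,S(t+h))$.

These intervals form a Vitali cover of $A$. Select an at most countable disjoint subfamily covering almost all of $A$. The corresponding piecewise (weak) orbit has length at least $(1-\varepsilon)\int_A\psi=(1-\varepsilon)\int_{t_1}^{t_2}\psi$. Now let $\varepsilon\to0$ and $K\to\infty$.

\medskip\noindent\emph{Step 2: d) $\Rightarrow$ b) $\Rightarrow$ c) $\Rightarrow$ c$'$) $\Rightarrow$ d).} Under d), Proposition~\ref{p:speed} gives b) with
\begin{equation}\label{sigma}
\sigma(t)=\int_a^t(1+\hp_\Omega).
\end{equation}
Statement b) gives c) with the bound $\sigma(b)$, and c) implies c$'$).

Suppose that d) fails. An open interval on which $\hp_\Omega$ has infinite integral can be split into two intervals, each with integral at least $2$: bisect the integral of $\min\{K,\hp_\Omega\}$ for large $K$. One of the two has infinite integral. Split that one again and set the other aside. This produces infinitely many disjoint open intervals with integral at least $2$. By Step~1, each carries a piecewise (weak) orbit in $\Omega$ of length at least $1$. Their union violates c$'$).

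\medskip\noindent\emph{Step 3: \eqref{des} is equivalent to \eqref{all}.} The map $\tilde S=S\circ\Psi$, taken to be empty outside $[0,\rho]$, has closed graph. The set $\tilde\Omega=\{(r,x):(\Psi(r),x)\in\Omega\}$ is relatively open in this graph.

Assume \eqref{all} and let $(r,x)\in\tilde\Omega$. By \eqref{box}, $d(x,\tilde S(r+h))\le h$ for small $h>0$. Lemma~\ref{l:low} and \eqref{lim}, applied to $\tilde S$, give \eqref{des}.

Conversely, assume \eqref{des}. Then $\tilde\Omega$ consists of noncritical points of $\tilde S$, and its Fr\'echet talweg is at most $1$. Let $\gamma:[s,t]\to\R^n$ be a weak orbit of $S$ in $\Omega$. Since $\Psi^{-1}$ is uniformly continuous, $\gamma\circ\Psi$ is a weak orbit of $\tilde S$ in $\tilde\Omega$. By Proposition~\ref{p:speed},
\[
\ell(\gamma)=\ell(\gamma\circ\Psi)\le\Psi^{-1}(t)-\Psi^{-1}(s).
\]
Summing over the members of a piecewise weak orbit and using \eqref{formula} gives \eqref{all}.

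It follows that a) implies d). If d) holds, the inverse of \eqref{sigma} is $1$-Lipschitz and satisfies \eqref{all}, which proves a).\hfill$\Box$

\subsection{Proof of Theorem B and of Corollary \ref{c:smooth}}

Suppose first that $(a,b)$ contains no critical value. Then $m$ is finite and upper semicontinuous on $\cS_{a,b}$, hence bounded on its compact subsets. Lemma~\ref{l:up} thus applies for every $z$ and $R$, on any open interval with closure in $(a,b)$. Letting $R\to\infty$ we obtain
\begin{equation}\label{glob}
d(z,S(t))\le\int_s^t\hp_{\cR}\qquad\text{for }a<s<t<b,\quad z\in S(s).
\end{equation}
So d) implies e), which implies f), and the least bound in f) is at most $\int_a^b\hp_{\cR}$. For the opposite inequality, repeat Step~1 above with the two-term catching-up sequences from $(t,x_t)$ to time $t+h$, whose lengths satisfy \eqref{vit}. Hence f) implies d). In the present case a$^*$) coincides with a).

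Now allow critical values. If a$^*$) holds, then \eqref{glob} applies to $S\circ\Psi$, whose talweg is at most $1$ on $(0,\rho)$. This gives e) with $\sigma=\Psi^{-1}$. Conversely, assume e) and let $\Psi$ be the inverse of $t\mapsto\sigma(t)+t-a$. As the values of $S$ are nonempty, two-term sequences give $d(x,S(\Psi(r+h)))\le h$ for $0<r<r+h<\rho$ and $x\in S(\Psi(r))$. Lemma~\ref{l:low} and \eqref{lim} yield a$^*$).\hfill$\Box$

\begin{proof}[Proof of Corollary~\ref{c:smooth}]
If $\Psi$ is an increasing $\mathcal C^1$ diffeomorphism, a change of variables in the normal cone gives
\begin{equation}\label{chain}
\|D^*(S\circ\Psi)(r,x)|^+=\Psi'(r)\,m(\Psi(r),x).
\end{equation}
Thus a$^*$) implies $\up\le(\Psi^{-1})'$, and this function is finite and integrable.

Conversely, let $\up$ be finite and integrable on $(a,b)$. By \eqref{glob}, the sets $S(s)$, $a<s<t$, lie in a common bounded neighborhood of $S(t)$. Together with the upper semicontinuity of $m$, this shows that $\up$ is upper semicontinuous on $(a,b)$. Take a locally finite smooth partition of unity $(\chi_j)_{j\ge1}$ on $(a,b)$, with compact supports $K_j$. On $K_j$ the function $\up$ is a decreasing limit of continuous functions. So there is a polynomial $\psi_j$ with $\psi_j\ge\up$ on $K_j$ and $\int_{K_j}(\psi_j-\up)\le2^{-j}$. Then $\psi=1+\sum_j\chi_j\psi_j$ is a smooth, positive, integrable majorant of $\up$. By \eqref{chain}, the inverse of $t\mapsto\int_a^t\psi$ has the required properties.
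\end{proof}

\subsection{A Sard-type property}

The critical values of a linear function on a semi-subsmooth set need not form a null set. We show that almost every critical level nevertheless contains noncritical points which are as nearly critical as we wish.

\begin{proposition}[noncritical points on critical levels]\label{p:sard}
Let $\Sigma$ be a semi-subsmooth subset of a Euclidean space $E$, and let $e\in E$ be a unit vector. Put $\tau(p)=\langle e,p\rangle$ and $s(p)=d(e,N_\Sigma(p))$ for $p\in\Sigma$. For every $\varepsilon>0$, the set
\[
V:=\tau([s=0])\setminus\tau([0<s<\varepsilon])
\]
has Lebesgue measure zero.
\end{proposition}

\begin{proof}
We argue by induction on $k=\dim E$. The points $p$ with $s(p)=0$, that is, with $e\in\hat N_\Sigma(p)$, fall into three classes. The third class is empty if $k\le2$, which starts the induction.

\medskip\noindent\emph{First class: local maximizers of $\tau$ on $\Sigma$.} Each of their values is the maximum of $\tau$ on the intersection of $\Sigma$ with a member of a fixed countable base of $E$. There are only countably many such values.

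\medskip\noindent\emph{Second class: points with $\dim N_\Sigma(p)^\perp\le1$.} We cover these points by countably many Lipschitz curves, as one does for the singular points of a convex body. Choose a basis $v_1,\dots,v_k$ of $E$ with $v_i\in\hat N_\Sigma(p)$ for $i<k$, scaled so that $\sum_i|\langle v_i,h\rangle|\ge4k\|h\|$ for all $h$. Choose $w_1,\dots,w_k$ in a fixed countable dense set with $\|w_i-v_i\|\le1$. Then $\sum_i|\langle w_i,h\rangle|\ge3k\|h\|$, and for some integer $j\ge1$,
\[
\langle w_i,q-p\rangle\le2\|q-p\|\qquad\text{for }i<k,\quad q\in\Sigma\cap B(p,1/j).
\]
Split the class into countably many sets $A$, each having common data $(w_1,\dots,w_k,j)$ and diameter less than $1/j$. For $p,q\in A$, symmetry gives $|\langle w_i,q-p\rangle|\le2\|q-p\|$ for $i<k$, and therefore $|\langle w_k,q-p\rangle|\ge\|q-p\|$. Thus $A=P(D)$ for some $D\subset\R$ and some $1$-Lipschitz map $P:D\to E$.

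Extend $\tau\circ P$ to a Lipschitz function $g$ on $\R$. For $\xi\in D$ we have $e\in\hat N_\Sigma(P(\xi))$, so $g(\xi')-g(\xi)\le o(|\xi'-\xi|)$ for $\xi'\in D$. All but countably many points of $D$ are accumulation points of $D$ from both sides. Hence $g'=0$ on $D$ outside a null set. Since $g$ is Lipschitz, $\tau(A)=g(D)$ is null.

\medskip\noindent\emph{Third class: points which are not local maximizers and for which $Y:=N_\Sigma(p)^\perp$ has dimension at least $2$.} We claim that $V\cap(\tau(p),\tau(p)+h)$ is null for some $h>0$.

Translate so that $p=0$, and put $\delta=\min\{\varepsilon,1\}/9$. Choose $R>0$ such that $\Sigma\cap\overline B(0,R)$ is closed and, for all $z\in\Sigma\cap B(0,R)$, $v\in N_\Sigma(z)$ and unit vectors $w\in Y$,
\begin{equation}\label{three}
\langle e,z\rangle\le\delta\|z\|,\qquad\langle v,-z\rangle\le\delta\|v\|\,\|z\|,\qquad|\langle v,w\rangle|\le\delta\|v\|.
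\end{equation}
These inequalities come respectively from $e\in\hat N_\Sigma(0)$, from semi-subsmoothness, and from the outer semicontinuity of $N_\Sigma$ at $0$.

Take $q\in\Sigma\cap B(0,R)$ with $\tau(q)>0$. Since $\dim Y\ge2$, there is a unit vector $w\in Y$ orthogonal to $q$. The hyperplane $W=w^\perp$ contains $e$ and $q$. Let $\pi$ be the orthogonal projection on $W$, and regard $\Sigma'=\Sigma\cap W\cap B(0,R)$ as a subset of $W$. By the last inequality in \eqref{three}, (F2) applies to $\Sigma$ and $W$. It shows that $\Sigma'$ is regular, with normal cone in $W$ given by
\[
N'(z)=\pi(N_\Sigma(z)).
\]
The same inequality gives $\|v\|\le2\|\pi v\|$ for $v\in N_\Sigma(z)$. Since $\langle\pi v,y-z\rangle=\langle v,y-z\rangle$ for $y,z\in W$, the set $\Sigma'$ is semi-subsmooth. Put $s'(z)=d(e,N'(z))$. Then
\begin{equation}\label{ss}
0<s'(z)<5\delta\quad\Longrightarrow\quad0<s(z)<\varepsilon.
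\end{equation}
Indeed, $s'\le s$ because $\pi e=e$. Moreover, if $v\in N_\Sigma(z)$ and $\|e-\pi v\|<5\delta$, then $\|v\|\le4$, and so $\|e-v\|<5\delta+4\delta\le\varepsilon$.

Fix $c\in(0,\tau(q))$. Let $z$ be a point of least norm in $\Sigma'\cap[\tau\ge c]$. It exists, and $0<\|z\|\le\|q\|<R$. There are $\lambda,\mu\ge0$, not both zero, such that
\[
v':=\mu e-\lambda\frac{z}{\|z\|}\in N'(z),\qquad\mu=0\ \text{ if }\tau(z)>c.
\]
If $\tau(z)=c$ and $e\in N'(z)$, take $\lambda=0$ and $\mu=1$. Otherwise, (F1) and (F2) give the assertion with $\lambda=1$. Write $v'=\pi v$ with $v\in N_\Sigma(z)$. By \eqref{three},
\[
(\lambda-\delta\mu)\|z\|\le\langle v',-z\rangle=\langle v,-z\rangle\le2\delta\|v'\|\,\|z\|\le2\delta(\lambda+\mu)\|z\|.
\]
Thus $(1-2\delta)\lambda\le3\delta\mu$, whence $\lambda\le4\delta\mu$. It follows that $\mu>0$, that $\tau(z)=c$, and that $s'(z)\le\|e-v'/\mu\|\le4\delta$.

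Every level $c\in(0,\tau(q))$ therefore contains a point of $\Sigma'$ with either $0<s'<5\delta$ or $s'=0$. By the induction hypothesis for $\Sigma'\subset W$, almost every level containing a point with $s'=0$ also contains a point with $0<s'<5\delta$. By \eqref{ss}, $V\cap(0,\tau(q))$ is null. This proves the claim.

Finally, let $O$ be the union of the open intervals given by the claim, as $p$ ranges over the third class. Countably many of them cover $O$, so $V\cap O$ is null. If $p$ is in the third class, then $\tau(p)$ either belongs to $O$ or is the left endpoint of one of the countably many components of $O$. So each of the three classes contributes a null set to $V$.
\end{proof}

\subsection{Proof of Theorem C}

By regularity, $m=\hat m$ on $\cS_{a,b}$. Hence $\up(t)=\hp_{\cR}(t)$ if $t\in(a,b)$ is not a critical value.

Apply Proposition~\ref{p:sard} to $\Sigma=\cS_{a,b}$, $e=(1,0)$ and $\varepsilon=1/j$, for each $j\ge2$. A point with $0<s<1/j$ is noncritical and has a normal $(\alpha,u)$ with $\alpha>1-1/j$ and $\|u\|<1/j$. Its modulus is thus at least $j-1$. Consequently $\hp_{\cR}(t)=\infty=\up(t)$ for almost every critical value $t\in(a,b)$. This proves the first assertion.

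Let $\gamma$ be any orbit on $[t_1,t_2]\subset[a,b]$. By (H2), for almost every $t$ the cone $N_{\cS}(\zeta(t))$ is orthogonal to $(1,\dot\gamma(t))$, and so does not contain $(1,0)$. The open set $\{t\in(t_1,t_2):\zeta(t)\in\cR\}$ therefore has full measure. Applying Proposition~\ref{p:speed} on its compact subintervals gives
\[
\ell(\gamma)\le\int_{t_1}^{t_2}\up.
\]
Together with \eqref{formula} for orbits in $\cR$, this proves the length formula. It also shows that integrability of $\up$ implies b), c) and c$'$) for all orbits. Each of these implies the same statement for the orbits in $\cR$, and Theorem~A completes the equivalences. Lastly, an integrable function is finite almost everywhere, so the critical values then form a null set.\hfill$\Box$

\subsection{Proof of Proposition \ref{p:no}}

We write the points of $\R^3$ as $(s,z)\in\R\times\R^2$. The $z$-component of the gradient of $F$ will stay away from zero, but it will oscillate so fast near the axis $z=0$ that no orbit can leave the axis.

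\medskip\noindent\emph{Construction.} Let $u(\theta)=(\cos\theta,\sin\theta)$, and let $\beta>0$ be a zero of the Bessel function $J_0$. The map $U(s)=u(\beta\sin s)$ has integral $(2\pi J_0(\beta),0)=0$ over a period. Hence $P(s)=\int_0^sU$ satisfies $\|P\|\le\pi$.

Take a smooth nondecreasing function $\eta$ equal to $0$ on $(0,1/2]$ and to $1$ on $[1,\infty)$. Put $\chi(r)=\eta(r)-\eta(r/4)$ and $r_k=4^{-k}$ for $k\in\mathbb Z$. Then $\chi$ vanishes outside $(1/2,4)$ and equals $1$ on $[1,2]$. For $r>0$ and $z\ne0$ define
\[
\theta(s,r)=\beta\sum_{k\in\mathbb Z}\chi(r/r_k)\sin(s/r_k),\qquad f(s,z)=\langle u(\theta(s,\|z\|)),z\rangle+\tfrac12\|z\|,
\]
and set $f(s,0)=0$. At most two terms of the sum are nonzero, and $r/r_k<4$ for these. So there is $K>0$ with $r|\partial_r\theta|\le K$ and $r|\partial_s\theta|\le K$. Write $z=r\,u(\phi)$ and $\psi=\phi-\theta(s,r)$. In the polar frame,
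\begin{equation}\label{grad}
\nabla_zf=\big(\tfrac12+\cos\psi+r\,\partial_r\theta\,\sin\psi,\ -\sin\psi\big),\qquad\partial_sf=r\,\partial_s\theta\,\sin\psi.
\end{equation}
Thus $f$ is continuous, and smooth with bounded gradient off the axis, so it is Lipschitz. Set
\[
M=10(K+\pi),\qquad F(s,z)=f(s,z)-Ms.
\]

\medskip\noindent\emph{No limiting subgradient of $F$ has zero $z$-component.} Off the axis, let $c=\|\nabla_zf\|$. By \eqref{grad}, $|\sin\psi|\le c$ and $|\cos\psi|\le\frac12+c+Kc$. Since $|\sin\psi|+|\cos\psi|\ge1$, we get $c\ge1/(2K+4)$. Next, for every $s$, each circle $\|z\|=r$ contains a point where $f(s,z)=-r/2$. So the $z$-component of any Fr\'echet subgradient of $F$ at $(s,0)$ has norm at least $1/2$. These lower bounds pass to limiting subgradients.

\medskip\noindent\emph{Orbits cannot leave the axis.} Suppose that $\gamma=(s,z,y)$ is an orbit on $[0,T]$ with $\gamma(0)=0$. Since $F$ is Lipschitz, every limiting normal to its epigraph has the form $\lambda(v,-1)$ with $\lambda\ge0$ and $v\in\partial F$ \cite[8.9 and 9.13]{RW}. Thus, almost everywhere,
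\begin{equation}\label{flow}
(\dot s,\dot z)\in-\lambda\,\partial F(s,z),\qquad\dot y=\lambda\ge0.
\end{equation}
If $z$ is not identically zero, there are $k$ and $t_1<t_2$ with $\|z(t_1)\|=r_k$, $\|z(t_2)\|=2r_k$ and $r_k<\|z\|<2r_k$ on $(t_1,t_2)$. In this annulus $\theta=\beta\sin(s/r_k)$, so \eqref{flow} reads
\[
\dot s=\lambda(M-\partial_sf),\qquad\dot z=-\lambda\Big(U(s/r_k)+\frac{z}{2\|z\|}\Big).
\]
As in the method of averaging, set $\xi=z+(r_k/M)P(s/r_k)$. On $(t_1,t_2)$ we have $\|\xi-z\|\le r_k/10\le\|z\|/10$ and, almost everywhere,
\[
\dot\xi=-\lambda\Big(\frac{z}{2\|z\|}+\frac{\partial_sf}{M}\,U(s/r_k)\Big).
\]
Since $|\partial_sf|/M\le1/10$, it follows that
\[
\langle\xi,\dot\xi\rangle\le-\lambda\Big(\frac9{20}-\frac{11}{100}\Big)\|z\|\le0.
\]
Hence $\frac{19}{10}r_k\le\|\xi(t_2)\|\le\|\xi(t_1)\|\le\frac{11}{10}r_k$, which is absurd.

\medskip\noindent\emph{Conclusion.} We have shown that $z\equiv0$. As no element of $\partial F$ has zero $z$-component, \eqref{flow} forces $\lambda=0$ almost everywhere, and so $\gamma\equiv0$. But $0\notin S(t)$ for $t>0$, a contradiction.\hfill$\Box$

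\end{document}
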